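\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\x}{\mathbf x}
\newcommand{\bu}{\mathbf u}
\newcommand{\be}{\mathbf e}
\newcommand{\bc}{\mathbf c}
\newcommand{\sat}{\operatorname{sat}}
\begin{document}

\title{OledVR: The Optimal Sample Cost of Heterogeneity in Non-Convex Decentralized Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized Federated Learning (DFL) trains one model on the data of $m$ clients without a server. The convergence theorem of OledFL gives the rate $\mathcal O(1/\sqrt{KT})$ for the squared training gradient. It does not say how many examples are needed to make the population gradient small. We determine the part of that number which is due to the heterogeneity $G$. Let $L$ be the smoothness constant, $D$ the initial gap and $\sigma^2$ the local variance, and put $\kappa=\min\{\sqrt m,G/\epsilon\}$. A variance-reduced variant of OledFL finds an $\epsilon$-stationary point of the population risk with $\mathcal O(LD\sigma^2\epsilon^{-4}+\kappa LD\epsilon^{-2}+m\log 2m)$ examples, without assuming that individual losses are smooth. Conversely, in high dimension and for $\kappa$ above a polylogarithmic threshold, every learner needs $\Omega(\kappa LD\epsilon^{-2})$ examples. This holds with unlimited communication, computation and data reuse, and when $\sigma$ is any fixed power of $\epsilon$. Heterogeneity therefore has a statistical cost, although it does not affect the variance of the pooled gradient at any fixed point.
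\end{abstract}

\section{Introduction}

In Federated Learning, clients with different data distributions train a common model. Decentralized Federated Learning (DFL) replaces the server by gossip with a mixing matrix of spectral gap $1-\psi$. Li, Zhang, Wang, Yin and Shen \cite{oled} proposed OledFL, in which each gossip step is followed by an extrapolation called opposite lookahead (Ole). Their main theorem assumes smooth local objectives, bounded variance and bounded heterogeneity. It bounds the squared training gradient after $T$ rounds of $K$ local steps by $\mathcal O(1/\sqrt{KT})$, with a factor $(1-\psi)^{-2}$ on the noise and no gain from the number $m$ of clients.

Their goal is the excess risk, and this theorem covers only its optimization part. Faster decentralized methods \cite{lu,yuan} also give population guarantees when each example is used once. However, every client then spends an example in every iteration, so with $S$ examples per client the guarantee stops at order $1/S$, however large $m$ is. One might expect data reuse to remove this limit altogether. At any fixed point the pooled gradient has variance at most $\sigma^2/(mS)$, no matter how different the clients are.

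In this work we show that the limit can be lowered by a factor of at least $\sqrt m$, but cannot be removed. Our method, OledVR, combines scheduled Ole coefficients with a gradient estimator that most clients update only rarely. With enough rounds, its squared population gradient is of order
\[
\sqrt{\frac{LD\sigma^2}{mS}}+\min\Big\{\frac{LD}{S\sqrt m},\Big(\frac{LDG}{mS}\Big)^{2/3}\Big\}.
\]
The first term is the usual one. We prove that no learner can improve the second, even when the local noise is very small.

Our contributions are the following.
\begin{itemize}
\item We strengthen the convergence theorem of \cite{oled}, under the same three assumptions, to a bound that covers both the training and the population gradient (Theorem~\ref{thm:up}). The noise-free part of the sample cost has the factor $\min\{\sqrt m,G/\epsilon\}$. The earlier bounds for noisy gradients in Table~\ref{tab} have $m$ or $m^{2/3}$.
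\item We prove a matching lower bound for all learners (Theorem~\ref{thm:low}). To our knowledge, it is the first lower bound for stationarity in which heterogeneity increases the number of examples required, as opposed to the number of gradient queries or rounds.
\item We obtain the minimax sample complexity up to universal constants in the regime where heterogeneity dominates (Corollary~\ref{cor}).
\end{itemize}

\section{Related work}

\begin{table}[h]
\centering
\caption{Total cost of reaching $\E\|\nabla F\|^2\le\epsilon^2$, in units of $LD/\epsilon^2$. Start-up costs are omitted and $B=\mathcal O(1)$.}
\label{tab}
\begin{tabular}{lll}
\toprule
Result & Cost & Scope\\
\midrule
DeTAG \cite{lu}, MG-DSGD \cite{yuan} & $\sigma^2/\epsilon^2+m$ & omitting network and logarithmic factors\\
SCAFFOLD \cite{scaffold} & $\sigma^2/\epsilon^2+m^{2/3}$ & with a server\\
SPIDER over clients \cite{spider} & $\min\{\sqrt m,G/\epsilon\}$ & exact local gradients\\
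Theorem~\ref{thm:up} & $\sigma^2/\epsilon^2+\min\{\sqrt m,1+G/\epsilon\}$ & noisy gradients, no server\\
\midrule
Arjevani et al.\ \cite{arjevani} & $\Omega(\sigma^2/\epsilon^2)$ & counts gradient queries\\
Peng et al.\ \cite{peng} & $\Omega(\sqrt m)$ & counts gradient queries\\
Theorem~\ref{thm:low} & $\Omega(\min\{\sqrt m,G/\epsilon\})$ & counts examples, any learner\\
\bottomrule
\end{tabular}
\end{table}

We review DFL methods, acceleration techniques and lower bounds. Table~\ref{tab} lists the closest results.

\textbf{Decentralized Federated Learning.} Koloskova et al.\ \cite{koloskova} analyze decentralized SGD with local steps. Ole is a decentralized form of relaxed initialization \cite{fedinit}. Lu and De Sa \cite{lu} and Yuan et al.\ \cite{yuan} obtain nearly optimal rates for first-order gossip methods in which all clients compute in each iteration.

\textbf{Acceleration Techniques.} Chebyshev polynomials reduce the cost of averaging to order $(1-\psi)^{-1/2}$ \cite{scaman}. SVRG \cite{svrg} and SPIDER \cite{spider} reduce variance by estimating gradient differences, and Zhou et al.\ \cite{snvrg} nest such estimators. Their analyses use smoothness of the sampled functions. Here only the local risks are smooth, so the noise of a difference need not shrink with the step length.

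\textbf{Lower Bounds.} The bounds of \cite{arjevani,peng} count queries and do not apply to a learner that sees each sampled loss in full. If the components of the finite sum in \cite{peng} are assigned to clients, one example per client reveals the whole objective. Foster et al.\ \cite{foster} prove the sample lower bound $\Omega(\sigma^2/\epsilon^2)$, and Arora et al.\ \cite{arora} note the lack of stronger bounds for non-convex losses. That bound vanishes with $\sigma$ and does not involve $G$.

Our proof adapts interactive fingerprinting \cite{hardt,steinke}, in which an example that has been used is detected and then made uninformative. It uses the conjugate-prior form of the fingerprinting identity \cite{selection}. Chains of coupled blocks are standard in stationarity lower bounds \cite{carmon}, as is the embedding of discrete search problems in continuous landscapes \cite{hubacek}.

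\section{Methodology}

We fix the notation and the problem, and then describe OledVR.

\subsection{Notations}
There are $m$ clients and $T$ communication rounds. Norms are Euclidean, or Frobenius for matrices, unless marked $\mathrm{op}$. For a collection $\x=(\x_1,\dots,\x_m)$ we write $\bar\x=\frac1m\sum_i\x_i$ and $\|\x\|_m^2=\frac1m\sum_i\|\x_i\|^2$. The letters $c,C$ denote positive universal constants that may change from line to line.

\subsection{Problem Setup}
Client $i$ holds $S$ independent examples from an unknown distribution $\mathcal D_i$, independently of the other clients. The objective is
\[
F(\x)=\frac1m\sum_{i=1}^mF_i(\x),\qquad F_i(\x)=\E_{z\sim\mathcal D_i}f(\x;z),\qquad \x\in\R^d .
\]
All clients start at a point $\x^0$ with $F(\x^0)-\inf F\le D$. The training problem of \cite{oled} is the case in which $\mathcal D_i$ is the empirical distribution of client $i$. In that case samples can be drawn without limit.

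\subsection{OledVR Algorithm}
An Ole round with coefficient $\beta$ applies the matrix $(1+\beta)\mathbf W-\beta\mathbf I$ to the local models. For a function $Y$ of one example and a real $b>0$, let $\mathcal P_b[Y]$ be the sum of $Y$ over a $\mathrm{Poisson}(b)$ number of unused examples, divided by $b$. Its mean is $\E Y$ and its variance is $\E\|Y\|^2/b$. When $b$ is small, it usually uses no example.

Given a target $\epsilon$ and the constants of Section~\ref{sec:ass}, put
\begin{gather*}
\kappa_B=\min\{\sqrt m,\,G/\epsilon+B^2\},\quad p=\max\{1,\lceil\sigma/\epsilon\rceil\},\quad q=p\lceil\kappa_B/p\rceil,\quad A=p^2+G^2/\epsilon^2+64qB^2,\\
\eta=\frac1{4L},\quad R=\Big\lceil\frac{LD}{\epsilon^2}\Big\rceil,\quad \rho=\frac1{20\sqrt{m+B^2+G^2/\epsilon^2}},\quad Q=\Big\lceil\frac{\log(2/\rho)}{\sqrt{1-\psi}}\Big\rceil .
\end{gather*}
The Ole coefficients are $\beta_j=s_j/(1-s_j)$, where $s_j=\psi\cos\frac{(2j-1)\pi}{2Q}$ for $1\le j\le Q$.

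\begin{algorithm}[h]
\caption{OledVR}\label{alg}
\begin{algorithmic}[1]
\FOR{$r=0,\dots,R-1$, at all clients $i$ in parallel}
\IF{$q$ divides $r$}
\STATE if $\kappa_B=\sqrt m$, let $\bu_i^r$ be the mean of $\nabla f(\x_i^r;\cdot)$ over $\lceil p^2/m\rceil$ unused examples
\STATE otherwise let $\bu_i^r=\mathcal P_{A/m}[\nabla f(\x_i^r;\cdot)]$
\ELSE
\STATE let $r'$ be the largest multiple of $p$ with $r'<r$
\STATE let $b=pq/m$ if $p$ divides $r$, and $b=p^2/m$ otherwise
\STATE $\bu_i^r=\bu_i^{r'}+\mathcal P_b[\nabla f(\x_i^r;\cdot)-\nabla f(\x_i^{r'};\cdot)]$
\ENDIF
\STATE obtain $\x^{r+1}$ from $\x^r-\eta\bu^r$ by Ole rounds with coefficients $\beta_1,\dots,\beta_Q$
\ENDFOR
\STATE output $\hat\x=\bar\x^r$ for a uniformly random $r\in\{0,\dots,R-1\}$
\end{algorithmic}
\end{algorithm}

Let $\bar n$ be the expected number of examples that one client would use in Algorithm~\ref{alg}. To enforce a fixed budget, each client draws its Poisson numbers in advance, and redraws all of them until its total use is at most $2\bar n+\log 2m$.

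\textbf{Discussion of the relation with OledFL.} As in OledFL, only models are exchanged, and every exchange is an Ole round. The constant coefficient is replaced by a schedule that realizes Chebyshev acceleration exactly. The local SAM steps are replaced by the estimator $\bu_i^r$.

\textbf{Discussion of the relation with SPIDER.} A recursive update in every iteration would accumulate noise of size $\sigma$ each time. We make it only once every $p$ iterations. Over that interval the gradient can change by about $p\epsilon\ge\sigma$, so the noise costs no more than the change itself. The corrections in between are used once and do not accumulate.

\section{Theoretical Analysis}

We state the criterion and the assumptions, and then the two theorems. All proofs are in the Appendix.

\subsection{Excess Risk Error}
For non-convex problems, \cite{oled} measures the excess risk by a gradient residual. We use the population residual $\E\|\nabla F(\hat\x)\|^2$, which includes both optimization and generalization error. A \emph{learner} is any randomized measurable map from the $mS$ examples, labeled by client, to a point $\hat\x$. It knows the loss $f$.

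\subsection{Definition And Assumptions}\label{sec:ass}
\begin{definition}[Mixing matrix]
$\mathbf W$ is symmetric, doubly stochastic and supported on the communication graph, and $\psi=\|\mathbf W-\frac1m\mathbf 1\mathbf 1^\top\|_{\mathrm{op}}<1$.
\end{definition}
\begin{assumption}[Smoothness]\label{a1}
Each $\nabla F_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Bounded variance]\label{a2}
For all $i$ and $\x$, and $z\sim\mathcal D_i$, the vector $\nabla f(\x;z)$ has mean $\nabla F_i(\x)$ and variance at most $\sigma^2$.
\end{assumption}
\begin{assumption}[Bounded heterogeneity]\label{a3}
For all $\x$, $\frac1m\sum_i\|\nabla F_i(\x)\|^2\le G^2+B^2\|\nabla F(\x)\|^2$, where $B\ge1$.
\end{assumption}
For empirical distributions these are Assumptions 1--3 of \cite{oled}.

\subsection{Optimization Analysis}
\begin{theorem}\label{thm:up}
Let Assumptions \ref{a1}--\ref{a3} hold and let $0<\epsilon^2\le LD$. Then OledVR satisfies $\E\|\nabla F(\hat\x)\|^2\le80\epsilon^2$. It uses at most
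\[
\frac{C\,LD}{\epsilon^2\sqrt{1-\psi}}\log\Big(m+B^2+\frac{G^2}{\epsilon^2}\Big)
\]
rounds, and at each client at most
\[
C\Big[\log 2m+\frac{LD}{m\epsilon^2}\Big(\frac{\sigma^2}{\epsilon^2}+\min\Big\{\sqrt m,\frac G\epsilon+B^2\Big\}\Big)\Big]
\]
examples. Each example is used for at most two gradient evaluations.
\end{theorem}

\begin{remark}
Suppose that $T$ rounds and $n=\min\{S,KT\}\ge C\log 2m$ examples per client are available. Solving for $\epsilon$ gives a residual of order
\begin{equation}\label{eq:rate}
\sqrt{\frac{LD\sigma^2}{mn}}+\min\Big\{\frac{LD}{n\sqrt m},\Big(\frac{LDG}{mn}\Big)^{2/3}+\frac{LDB^2}{mn}\Big\}+\frac{LD\log\big(m+B^2+\frac{G^2T}{LD}\big)}{T\sqrt{1-\psi}} .
\end{equation}
If the required $\epsilon^2$ exceeds $LD$, return $\x^0$, which has $\|\nabla F(\x^0)\|^2\le2LD$.
\end{remark}

\begin{remark}
For the training problem $n=KT$, and the leading term of \eqref{eq:rate} is $\sqrt{LD\sigma^2/(mKT)}$. Compared with Theorem~1 of \cite{oled}, this gains $\sqrt m$ and removes the topology from the leading term. That gain was already available from \cite{lu,yuan}. The improvement over those methods is the middle term of \eqref{eq:rate}, which replaces $LD/n$.
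\end{remark}

\subsection{Generalization Analysis}
The middle term of \eqref{eq:rate} cannot be reduced by making more passes over the data.

\begin{theorem}\label{thm:low}
There are universal constants $c,C>0$ with the following property. Let $L,D,G,\sigma,\epsilon>0$, let $m,S\ge1$, and put $\kappa=\min\{\sqrt m,G/\epsilon\}$. Suppose that
\begin{equation}\label{eq:cond}
\kappa\ge C\log^C\Big(3+\frac{LD}{\epsilon\min\{\sigma,\epsilon\}}\Big)
\end{equation}
and $mS\le c\,\kappa LD/\epsilon^2$. Then there are a dimension $d$ and a loss $f$, with $f(\cdot;z)$ $L$-smooth and $G$-Lipschitz for every $z$, such that the following holds. For every learner there are distributions $\mathcal D_1,\dots,\mathcal D_m$ satisfying Assumptions \ref{a1}--\ref{a3} and $F(\x^0)-\inf F\le D$, for which
\[
\Pr\big(\|\nabla F(\hat\x)\|>2\epsilon\big)\ge\tfrac12 .
\]
\end{theorem}

The two theorems together give the following.

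\begin{corollary}\label{cor}
Suppose that \eqref{eq:cond} holds, $B=\mathcal O(1)$, $\sigma^2\le\kappa\epsilon^2$ and $\kappa LD/\epsilon^2\ge m\log 2m$. The least $S$ for which some learner guarantees $\E\|\nabla F(\hat\x)\|^2\le\epsilon^2$ in every dimension is
\[
\Theta\Big(\frac{LD}{m\epsilon^2}\min\Big\{\sqrt m,\frac G\epsilon\Big\}\Big).
\]
OledVR attains this order for every mixing matrix.
\end{corollary}

\begin{remark}
Take $L=D=G=1$, $m\asymp\epsilon^{-2}$ and $\sigma=\epsilon^{100}$. One example per client estimates $\nabla F$ at any fixed point with error $\mathcal O(\epsilon^{101})$. If the clients were identical, $\mathcal O(1)$ examples per client would suffice for SGD. If $\sigma$ were zero, one would suffice. Corollary~\ref{cor} shows that $\Theta(1/\epsilon)$ are needed.
\end{remark}

\begin{remark}
The dimension in Theorem~\ref{thm:low} is exponential in a power of $LD/(\epsilon\min\{\sigma,\epsilon\})$, so the theorem does not exclude better dimension-dependent bounds. We do not claim that the dependence on $B$ in Theorem~\ref{thm:up} is optimal. When $\sigma^2>\kappa\epsilon^2$, the term $LD\sigma^2/\epsilon^4$ dominates. That term is optimal for stochastic first-order methods \cite{arjevani}.
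\end{remark}

\section{Conclusion}
We extended the convergence guarantee of OledFL to the population gradient, using a variant that samples sparsely. Heterogeneity contributes $\min\{\sqrt m,G/\epsilon\}LD/\epsilon^2$ examples to its cost. Under condition \eqref{eq:cond} this contribution is necessary for every learner, including one that pools all the data.

\appendices
\section{Proofs for the Optimization Error}

We first analyze the algorithm without redrawing, with an unlimited supply of examples. Put $\be_i^r=\bu_i^r-\nabla F_i(\x_i^r)$. With sums over $0\le r<R$, define
\begin{gather*}
\mathcal G=\sum\E\|\nabla F(\bar\x^r)\|^2,\qquad \mathcal U=\sum\E\|\bar\bu^r\|^2,\qquad \mathcal E=\sum\E\|\bar\be^r\|^2,\\
\mathcal X=\sum\E\|\x^r-\bar\x^r\|_m^2,\qquad \mathcal V=\sum_{r\ge1}\E\|\x^r-\x^{r-1}\|_m^2 .
\end{gather*}
All of these are finite, by induction on $r$. Assumptions \ref{a1} and \ref{a3} give
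\begin{equation}\label{eq:het}
\frac1m\sum_i\|\nabla F_i(\x_i^r)\|^2\le2G^2+2B^2\|\nabla F(\bar\x^r)\|^2+2L^2\|\x^r-\bar\x^r\|_m^2 .
\end{equation}

\subsection{Important Lemmas}
\begin{lemma}[Ole mixing]\label{l:mix}
The $Q$ Ole rounds preserve $\bar\x$ and multiply $\|\x-\bar\x\|_m$ by at most $\rho$.
\end{lemma}
\begin{proof}
The case $\psi=0$ is exact averaging. Otherwise the product of the rounds is
\[
\prod_j\frac{\mathbf W-s_j\mathbf I}{1-s_j}=\frac{T_Q(\mathbf W/\psi)}{T_Q(1/\psi)},
\]
where $T_Q$ is the Chebyshev polynomial. This matrix is symmetric and fixes $\mathbf 1$. On $\mathbf 1^\perp$ its norm is at most $1/T_Q(1/\psi)\le2e^{-Q\sqrt{1-\psi}}$, because $\operatorname{arcosh}(1/\psi)=\operatorname{artanh}\sqrt{1-\psi^2}\ge\sqrt{1-\psi}$.
\end{proof}

\begin{lemma}[Estimator error]\label{l:est}
We have $\E\|\be^r\|_m^2=m\E\|\bar\be^r\|^2$ and
$\mathcal E\le10R\epsilon^2+\mathcal G/32+\mathcal U/8+9L^2\mathcal X$.
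\end{lemma}
\begin{proof}
The error $\be_i^r$ is the sum of the sampling errors made at three kinds of iteration: the last multiple of $q$, the later multiples of $p$ up to $r$, and $r$ itself if $p\nmid r$. Given the past, the sampling errors of one iteration are centered and independent across clients. All of them are therefore orthogonal in $L^2$. This proves the identity and lets us add their variances.

\emph{Multiples of $q$.} Each such error enters at most $q$ iterations. If $\kappa_B=\sqrt m$, they contribute at most $R\sigma^2/p^2\le R\epsilon^2$ to $\mathcal E$. Otherwise, by \eqref{eq:het}, they contribute at most
\[
\frac{R(\sigma^2+2G^2)+2qB^2\mathcal G+2qL^2\mathcal X}{A}\le2R\epsilon^2+\frac{\mathcal G}{32}+L^2\mathcal X .
\]

\emph{Differences.} A sampled difference has conditional second moment at most $4\sigma^2+L^2\|\x_i^r-\x_i^{r'}\|^2$, and
\[
\|\x^r-\x^{r'}\|_m^2\le p\sum_{r'<j\le r}\|\x^j-\x^{j-1}\|_m^2 .
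\]
Each $\be^r$ contains at most $q/p$ errors with $mb=pq$, and each of these enters at most $q$ iterations. They contribute at most $4R\sigma^2/p^2+L^2\mathcal V$. An error with $mb=p^2$ enters one iteration, and each step $j$ appears in at most $p$ such errors. They also contribute at most $4R\sigma^2/p^2+L^2\mathcal V$.

Finally, $\bar\x^{r+1}=\bar\x^r-\eta\bar\bu^r$ gives $\mathcal V\le\eta^2\mathcal U+4\mathcal X$. Add the three contributions and use $\eta L=1/4$.
\end{proof}

\begin{lemma}[Consensus error]\label{l:con}
$L^2\mathcal X\le(\mathcal E+R\epsilon^2+\mathcal G)/200$.
\end{lemma}
\begin{proof}
The initial models agree. Lemma~\ref{l:mix} and Minkowski's inequality give
$\sqrt{\mathcal X}\le\rho\sqrt{\mathcal X}+\rho\eta(\sum\E\|\bu^r\|_m^2)^{1/2}$.
Since $\rho\le1/2$, Lemma~\ref{l:est} and \eqref{eq:het} yield
\[
L^2\mathcal X\le\rho^2(m\mathcal E+RG^2+B^2\mathcal G+L^2\mathcal X).
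\]
Substitute the value of $\rho$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:up}}
Smoothness and $\eta L\le1/2$ imply
\[
F(\bar\x^{r+1})\le F(\bar\x^r)-\frac\eta2\|\nabla F(\bar\x^r)\|^2-\frac\eta4\|\bar\bu^r\|^2+\frac\eta2\|\bar\bu^r-\nabla F(\bar\x^r)\|^2 .
\]
Summing gives $\mathcal G\le8LD-\mathcal U/2+2(\mathcal E+L^2\mathcal X)$. Lemmas \ref{l:est} and \ref{l:con} give $\mathcal E+L^2\mathcal X\le11R\epsilon^2+\mathcal G/10+\mathcal U/4$. As $LD\le R\epsilon^2$, we obtain $\mathcal G/R\le40\epsilon^2$.

An iteration with $q\mid r$ uses at most $66q^2$ examples in expectation, summed over the clients. Since $q\le\kappa_B+p$,
\[
m\bar n\le Rp^2+Rq+66q^2\lceil R/q\rceil\le C\big(m+R(p^2+\kappa_B)\big).
\]
The use of one client is a constant plus a Poisson variable. By Markov's inequality for its exponential, it exceeds $2\bar n+\log2m$ with probability at most $1/(2m)$. Redrawing is therefore conditioning on an event of probability at least $1/2$, which at most doubles the expected residual. The number of rounds is $RQ$. \qed

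\section{Proofs for the Generalization Error}

We split the clients into $k$ types and define a search problem on a tree of depth $H$. Each level of the tree uses up examples of a constant fraction of the types (Lemma~\ref{l:search}). We then build a smooth function whose near-stationary points solve this problem (Lemmas \ref{l:commit} and \ref{l:stat}). Last, we show that it is close to the risk of losses with very small local variance (Lemma~\ref{l:noise}). Symbols introduced here are local to this appendix.

Fix integers $k,H\ge1$ and a real $\varsigma\in(0,1]$. Let $\nu$ be a large universal integer, and let $M_0$ be large in terms of $\nu$. Constants $C$ in the lemmas do not depend on $\nu$. Put
\[
M=\lceil M_0kH/\varsigma\rceil,\quad N_0=M^\nu,\quad N_1=M^{6\nu},\quad N=M^{12\nu},\quad \Delta=M^{-2\nu},\quad \tau=\frac{\Delta}{100H}.
\]
The symbol $\Lambda$ stands for a quantity that is at most $C\log^CN$, and may change from line to line. By the choice of $M_0$, each such quantity is at most $M$.

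A map is \emph{$a$-regular} if both it and its derivative are $a$-Lipschitz. We write $[u]=\min\{1,\max\{0,u\}\}$, and $u=u_+-u_-$ for the entrywise positive and negative parts.

We use two truncations. Fix a smooth $\varpi$ with $\varpi=1$ on $[0,1]$, $1\le\varpi(t)\le t$ on $[1,2]$ and $\varpi(t)=t$ for $t\ge2$. Let $\sat(u)=u/\varpi(\|u\|)$ and $\sat_a(u)=a\sat(u/a)$. Then:
\begin{itemize}
\item $\sat$ is the identity on the unit ball and has norm in $[1,2]$ outside it;
\item its derivative at $u$ has operator norm at most $C/(1+\|u\|)$;
\item $\sat_a$ is $C$-regular for $a\ge1$.
\end{itemize}
Next, let $\lambda_a(t)=t$ for $t\le a^2$ and $\lambda_a(t)=2a\sqrt t-a^2$ otherwise. If $q\ge0$ has a $C$-Lipschitz gradient, then $\|\nabla q\|\le C\sqrt q$, and so $\lambda_a(q)$ is $Ca$-regular for $a\ge1$.

\subsection{A Search Problem}

Let $n=k(N+1)$. A vector $\bc\in\R^n$ has $k$ blocks $(c_{i0},c_i)\in\R\times\R^N$. Let $\mathcal C$ be a $\frac12$-net of the unit sphere of $\R^n$, made of at most $5^n$ unit vectors, and let $\mathcal A=\tau\mathbb Z\cap[-1,1]$. Consider the tree of depth $H$ in which an inner node $v$ has one child $(v,\bc,a)$ for each $\bc\in\mathcal C$ and $a\in\mathcal A^k$. It has at most $e^{2kNH}$ leaves.

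\textbf{Hidden parameters.} For each inner node $v$ and each $i\le k$, draw $p_{v,i}$ uniformly from $[-1,1]^N$, independently. Put $\vartheta_{v,i}=p_{v,i}/\sqrt N$. With $\varepsilon_0=e^{-73}/10$, define the unit vectors
\[
\mathsf n(\vartheta)=\frac{(\varepsilon_0,\vartheta)}{\sqrt{\varepsilon_0^2+\|\vartheta\|^2}},\qquad \mu_v=\frac1{\sqrt k}\big(\mathsf n(\vartheta_{v,1}),\dots,\mathsf n(\vartheta_{v,k})\big).
\]
Write $s_i=s_i(v,\bc)=\langle c_i,\vartheta_{v,i}\rangle\in[-1,1]$. The root has \emph{rank} $0$, and
\[
r(v,\bc,a)=r(v)+20-\frac1\tau\max\Big\{\max_i|a_i-s_i|,\ \frac12-\langle\bc,\mu_v\rangle\Big\}.
\]
All ranks are at most $20H$. If $r(v)>-9$, then every edge on the path to $v$ satisfies
\begin{equation}\label{eq:edge}
\max_i|a_i-s_i|\le\Delta/2,\qquad \langle\bc,\mu\rangle\ge\tfrac12-\Delta/2 ,
\end{equation}
where $\mu$ belongs to the parent on that edge. Call a leaf \emph{valid} if its rank exceeds $-8$.

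We also define $w_{v,\bc}\in\R^{\mathcal A^k}$ by
\[
w_{v,\bc}(a)=\prod_{i=1}^k\cos\Big(\frac{\pi(a_i-s_i)}{2\tau}\Big)\mathbf 1\{|a_i-s_i|\le\tau\}.
\]
This is a nonnegative unit vector, and it is $(2/\tau)$-Lipschitz in each $s_i$. If $\langle\bc,\mu_v\rangle\ge\frac12$, it is supported on children of rank at least $r(v)+19$.

\textbf{Examples.} An example of type $i$ contains $i$ and two kinds of data, generated independently given the parameters.
\begin{itemize}
\item \emph{Probes.} For every inner node $v$ and every $j\le k$, it contains $N_1$ independent uniform indices in $\{1,\dots,N\}$ and the corresponding entries of $p_{v,j}$.
\item \emph{Signals.} For every inner node $v$, let $\hat\vartheta_v$ be the mean of $N_0$ independent vectors in $\{\pm N^{-1/2}\}^N$, each with independent entries and mean $\vartheta_{v,i}$. The example is \emph{alive} at the root. It is alive at $(v,\bc,a)$ if it is alive at $v$ and $|\langle c_i,\hat\vartheta_v\rangle-a_i|\le\Delta$. It contains $\hat\vartheta_v$ only for the nodes at which it is alive.
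\end{itemize}
The probes let every client estimate the rank of a fixed node, but reveal too few entries to help in the search. Signals about block $i$ are held only by clients of type $i$.

\begin{lemma}[Cost of the search]\label{l:search}
Given at most $kH/18$ independent examples of fixed types, any randomized rule outputs a valid leaf with probability at most $M^{-\nu}$.
\end{lemma}
\begin{proof}
Call a pair $(v,i)$ \emph{short} if $\|\vartheta_{v,i}\|<10\varepsilon_0$. This implies $\|p_{v,i}\|_1\le10\varepsilon_0N$, which has probability at most $(10\varepsilon_0N)^N/N!\le e^{-72N}$. So some path contains at least $kH/18$ short pairs with probability at most
$e^{2kNH}2^{kH}e^{-4kNH}\le e^{-N}$.

Now condition on the examples and on the randomness of the rule. This fixes the output path. Whether an example is alive at $v$ is determined by its recorded signals at the ancestors of $v$, so the likelihood factorizes over nodes, blocks and entries. Hence the unprobed entries of $p_{v,i}$ have independent rescaled Beta posteriors. Let $\mathcal Z$ be the set of type-$i$ examples alive at $v$. On the unprobed entries, the posterior mean of $\vartheta_{v,i}$ equals
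\[
\bar\vartheta=\frac{N_0\sum_{z\in\mathcal Z}\hat\vartheta_v^z}{2+N_0|\mathcal Z|},
\qquad\text{which satisfies}\qquad
2\bar\vartheta=N_0\sum_{z\in\mathcal Z}(\hat\vartheta_v^z-\bar\vartheta).
\]
Let $(v,\bc,a)$ be the next node on the path. At most $MN_1$ entries are probed, and they contribute at most $2\sqrt{MN_1/N}\le\Delta$ to $|\langle c_i,\vartheta_{v,i}-\bar\vartheta\rangle|$. The contribution of the other entries is centered and has variance at most $1/N$. Thus, except with probability $kH/(N\Delta^2)$,
\[
|s_i-\langle c_i,\bar\vartheta\rangle|\le2\Delta\quad\text{for all pairs $(v,i)$ on the path.}
\]
The two exceptional probabilities sum to at most $M^{-\nu}$. Suppose that neither exception occurs and that the leaf is valid.

Call $(v,i)$ \emph{costly} if a type-$i$ example is alive at $v$ but not at the next node. If the pair is not costly, \eqref{eq:edge} gives $|\langle c_i,\hat\vartheta_v^z-\bar\vartheta\rangle|\le4\Delta$ for all $z\in\mathcal Z$. The identity for $\bar\vartheta$ then gives
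\[
|s_i|\le2\Delta+2N_0M\Delta\le4M^{1-\nu}.
\]
Let $I_v$ be the set of $i$ for which $(v,i)$ is short or costly. Apply Cauchy--Schwarz to the blocks in $I_v$, and separately to the entries $c_{i0}$ of the other blocks. This gives
\[
\frac12-\frac\Delta2\le\langle\bc,\mu_v\rangle\le\sqrt{\frac{|I_v|}k}+\frac1{10}+\frac{4\sqrt k\,M^{1-\nu}}{10\varepsilon_0}.
\]
So $|I_v|\ge k/9$ at each of the $H$ inner nodes, and more than $kH/18$ pairs are costly. Each example makes at most one pair costly, a contradiction.
\end{proof}

\subsection{From a Vector to a Discrete Label}

The next lemma forces a near-stationary point to encode points of $\mathcal C$ that are close to a given vector. Its constants are only polylogarithmic in $n$.

\begin{lemma}\label{l:commit}
There are a universal $c_0>0$, a Euclidean space $\mathcal Y$, functions $Q(Y)$ and $A(x,Y)$ of $x\in\R^{2n}$ and $Y\in\mathcal Y$, and linear maps $O_\bc$ $(\bc\in\mathcal C)$, with these properties.
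\begin{enumerate}
\item $Q$ is positively homogeneous of degree $2$, has a $C$-Lipschitz gradient, and satisfies $Q(Y)\ge\|Y\|^2/64$.
\item $A$ is smooth, $\Lambda$-regular and supported in a ball of radius $\Lambda$ about $0$. Also $\sum_\bc\|O_\bc Y\|^2\le\|Y\|^2$.
\item If $\|\mu\|=1$, $\|x-(\mu_+,\mu_-)\|\le c_0$ and $\|\nabla Q(Y)-\nabla_YA(x,Y)\|\le c_0$, then
\[
\sum_{\bc:\,\langle\bc,\mu\rangle\ge1/2}\|O_\bc Y\|^2\ge\frac14 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Construction.} Let $\varepsilon$ be a small constant and $K_0\ge1$ a large one, and put $c_0=\varepsilon/2$. Let $J$ be the least integer with $2^J\ge2n/\varepsilon$. Take $Y=(Y_1,\dots,Y_J)$, where $Y_j$ is a symmetric matrix on $(\R^{2n})^{\otimes2^j}$. Write $Y_j=Y_j^+-Y_j^-$ for its spectral positive and negative parts.

Let $X_j$ be the average, over the $2^j$ tensor factors, of $xx^\top$ acting on that factor. Then $X_0=xx^\top$ and
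\begin{equation}\label{eq:X}
X_j=\tfrac12(X_{j-1}\otimes I+I\otimes X_{j-1}).
\end{equation}
Put $t_j=1-\varepsilon(1+j/J)$. For $j\ge1$, choose a smooth $\phi_j:\R\to[0,1]$ that equals $1$ on $[t_{j-1},2]$, is supported in $[t_j,3]$, and has its first four derivatives bounded by $\Lambda$. Put
\[
\Phi_j=\phi_j(X_j),\qquad Z_0=\sat(xx^\top),\qquad Z_j=\sat(\Phi_jY_j\Phi_j).
\]
With a smooth cutoff $\chi_0$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, define
\[
Q=\sum_{j=1}^J\Big(\frac{\|Y_j\|^2}{64}+\frac{K_0}2\|Y_j^-\|^2\Big),\qquad
A=\chi_0\Big(\frac{\|(x,Y)\|}{K_0J}\Big)\sum_{j=1}^J\langle Z_j,Z_{j-1}\otimes Z_{j-1}\rangle .
\]
Property 1 is immediate. The Fourier formula $\phi_j(X)=\int\hat\phi_j(t)e^{itX}dt$ bounds the first two derivatives of $X\mapsto\phi_j(X)$, in operator norm, by $\int(1+t^2)|\hat\phi_j(t)|dt\le\Lambda$. The chain rule then shows that $A$ is $\Lambda$-regular.

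The block $Y_j$ occurs in at most two summands of $A$, and the whole sum is at most $8J$ in absolute value. Since $\|\Phi_j\|_{\mathrm{op}}\le1$, we get $\|\nabla_{Y_j}A\|\le C_1$, where $C_1$ is independent of $\varepsilon$ and $K_0$.

\emph{All blocks are large.} Assume the hypotheses of property 3. Since $\nabla_{Y_j}Q=Y_j^+/32-(K_0+1/32)Y_j^-$, we have
\[
\|Y_j\|\le C_2:=32(C_1+1),\qquad \|Y_j^-\|\le C_2/K_0 .
\]
For large $K_0$ the cutoff equals $1$ near $(x,Y)$. Each $Z_j$ is within $C_2/K_0$ of a positive semidefinite matrix. Also $\|x\|^2\in[t_0,2]$, so $\|X_j\|_{\mathrm{op}}\le2$.

Suppose that $j\ge1$ is the first index with $\|\Phi_jY_j\Phi_j\|<1$. Let $U=Z_{j-1}\otimes Z_{j-1}$, so that $0.81\le\|U\|\le4$. The range of $Z_{j-1}$ lies in the spectral subspace of $X_{j-1}$ for $[t_{j-1},2]$. By \eqref{eq:X}, $\Phi_jU\Phi_j=U$. In particular $\langle Y_j,U\rangle=\langle\Phi_jY_j\Phi_j,U\rangle\le4$.

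Move $Y_j$ with velocity $U$. Then $Z_j$ also has velocity $U$. Tensor products of positive semidefinite matrices are positive semidefinite, and inner products of such matrices are nonnegative. Hence
\begin{align*}
\dot Q&=\tfrac1{32}\langle Y_j,U\rangle-K_0\langle Y_j^-,U\rangle\le\tfrac18+C/K_0,\\
\dot A&=\|U\|^2+\langle Z_{j+1},U\otimes Z_j+Z_j\otimes U\rangle\ge0.65-C/K_0,
\end{align*}
where $Z_{J+1}=0$ and $C$ does not depend on $K_0$. For large $K_0$ this contradicts $|\dot Q-\dot A|\le4c_0$. Therefore $\|\Phi_JY_J\|\ge1$.

\emph{Reading a label.} The standard basis of $(\R^{2n})^{\otimes2^J}$ is indexed by strings $\omega$ of length $2^J$ over $2n$ letters. Let $n_l$ count the occurrences of the letter $l$ in $\omega$. Define the unit vector
\[
u_\omega=\big(\sqrt{n_l/2^J}\big)_l=(u'_\omega,u''_\omega)\in\R^n\times\R^n .
\]
Label $\omega$ by a point of $\mathcal C$ nearest to $u'_\omega-u''_\omega$. Let $O_\bc Y$ consist of the rows of $Y_J$ that have label $\bc$. This completes property 2.

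Write $x^*=(\mu_+,\mu_-)$. If $\|u_\omega-x^*\|^2\le1/32$, then $\|u'_\omega-u''_\omega-\mu\|\le1/4$. The label $\bc$ of $\omega$ is then within $3/4+1/4$ of $\mu$, so $\langle\bc,\mu\rangle\ge1/2$. Let $\Pi$ be the coordinate projection onto the strings with $\|u_\omega-x^*\|^2>1/32$.

We apply the Schur test to $X_J$ with weights $\zeta_\omega=\prod_l\sqrt{n_l!}$. Replacing one letter $l$ by $l'$ multiplies the weight by at most $\sqrt{(n_{l'}+1)/n_l}$. Thus
\begin{align*}
\sum_{\omega'}|(X_J)_{\omega\omega'}|\frac{\zeta_{\omega'}}{\zeta_\omega}
&\le2^{-J}\sum_{l,l'}\sqrt{n_l(n_{l'}+1)}\,|x_l||x_{l'}|\\
&\le\langle u_\omega,|x|\rangle\,\|x\|\sqrt{1+\varepsilon}
\le1+4\varepsilon-\tfrac12\|u_\omega-x^*\|^2 .
\end{align*}
By $2|y_\omega y_{\omega'}|\le y_\omega^2\zeta_{\omega'}/\zeta_\omega+y_{\omega'}^2\zeta_\omega/\zeta_{\omega'}$, every unit vector $y$ in the range of $\Phi_J$ satisfies
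\[
1-2\varepsilon\le y^\top X_Jy\le1+4\varepsilon-\tfrac12\sum_\omega y_\omega^2\|u_\omega-x^*\|^2 .
\]
So $\|\Pi y\|^2\le384\varepsilon$, and $\|\Phi_J\Pi\|_{\mathrm{op}}\le1/(2C_2)$ for small $\varepsilon$. Finally,
\[
1\le\|\Phi_JY_J\|\le\|(I-\Pi)Y_J\|+\tfrac12,
\]
which proves property 3.
\end{proof}

\subsection{The Hard Function}

The variables are:
\begin{itemize}
\item a number $\alpha_v$ for each node other than the root;
\item a number $y_v$ for each node;
\item $x_v\in\R^{2n}$ and $Y_v\in\mathcal Y$ for each inner node.
\end{itemize}
Let $\tilde\alpha$ be $\sat_R(\alpha)$, extended by the value $1$ at the root. The radius $R\ge1$ is chosen below.

The arrays $r,w,\mu$ enter only through the following linear maps, indexed by integers $t$:
\begin{gather*}
(\mathsf F_t\alpha)_v=[r(v)-t]\,\alpha_v,\qquad (\mathsf B_t\alpha)_v=[6-|r(v)-t|]\,\alpha_v,\\
(\mathsf W\alpha)_{v,\bc}=\sum_aw_{v,\bc}(a)\alpha_{(v,\bc,a)},\qquad \mathsf G_t=\mathsf W\mathsf F_{t+8},\qquad (\mathsf Uy)_v=[r(v)+9]\,y_v\,(\mu_v,-\mu_v).
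\end{gather*}
All except $\mathsf U$ have nonnegative entries and operator norm at most $1$. For $0\le t\le20H$, put
\[
\varrho_t=\sqrt{1+\|(\mathsf F_t\tilde\alpha)_+\|^2},\qquad E_t=t+\varrho_t-1,\qquad
\theta=-\frac1\ell\log\sum_{t=0}^{20H}e^{-\ell E_t},\qquad \ell=\log(20H+1).
\]
Then $\min_tE_t-1\le\theta\le\min_tE_t$, so $-1\le\theta\le20H$. Fix a smooth $\chi\ge0$ supported in $(-1,1)$ with $\sum_{t\in\mathbb Z}\chi(\cdot-t)=1$, and put
\[
b=\sum_t\chi(\theta-t)\sat(\mathsf B_t\tilde\alpha),\qquad g=\sum_t\chi(\theta-t)\sat(\mathsf G_t\tilde\alpha).
\]
Thus $\theta$ measures the rank that $\alpha$ has reached, $b$ selects nodes of about that rank, and $g$ reads nodes of higher rank. We have $\|b\|,\|g\|\le2$. The maps $\theta,b,g$ are $C$-Lipschitz and $\Lambda$-regular in $\alpha$, uniformly in $R$.

Let $\varphi(t,u)=t\|u\|^2/\sqrt{t^2+\|u\|^2}$ and $\hat A(t,x,Y)=t^2A(x/t,Y/t)$, both extended by zero where they are undefined. They are positively homogeneous of degree $2$ and smooth away from the origin. Their Hessians are bounded there by $C$ and $\Lambda$ respectively, so their gradients are Lipschitz. Moreover,
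\begin{equation}\label{eq:phi}
\|\nabla\varphi(t,u)-(\|u\|,0)\|\le C|t|,\qquad \|\nabla\hat A(t,x,Y)\|\le\Lambda|t| .
\end{equation}

With $\tilde Y=\sat_{R'}(Y)$, define $h=h_1+c_2h_2+\iota h_3$, where
\begin{align*}
h_1&=C_3\big(\sqrt{R^2+\|\alpha\|^2}-R\big)+\sqrt{1+\|\alpha_-\|^2}-\theta,\\
h_2&=\lambda_{\Gamma^2}\Big(\tfrac12\big(\Gamma^2\|y-b\|^2+\|x\|^2+\Gamma^2\|x_-\|^2\big)\Big)-\big\langle\sat_\Gamma(x),\mathsf U\sat_3(y)\big\rangle,\\
h_3&=\lambda_{R'}\Big(\sum_vQ(Y_v)\Big)-\sum_v\hat A(b_v,x_v,\tilde Y_v)-\sum_{v,\bc}\varphi(g_{v,\bc},O_\bc\tilde Y_v).
\end{align*}
By \eqref{eq:phi}, the last two sums in $h_3$ have $Y$-gradient at most $\Lambda$, independently of $R'$. By Euler's identity, $q=\sum_vQ(Y_v)$ satisfies $\|\nabla q\|\ge\sqrt q/4\ge\|Y\|/32$. We can therefore fix a polylogarithmic $R'$ such that $\|\nabla_Yh_3\|\le1$ forces both truncations in $h_3$ to be locally the identity.

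The other constants are chosen in this order. First $\Gamma$ and $C_3$ are large, and then $c_2$ is small; all three are universal. Put $c_1=c_2/(2\Gamma)$. Next, $1/\iota$ is a sufficiently large polylogarithm of $N$. Last, $R=46C_3H/\iota^2$.

\begin{lemma}[Stationary points]\label{l:stat}
If $\|\nabla_{x,y}h\|\le c_1$ and $\|\nabla_{\alpha,Y}h\|\le\iota^2$, then $\|\alpha\|<R$ and $\sum_{v\text{ valid leaf}}\alpha_v^2\ge1/100$.
\end{lemma}
\begin{proof}
In this proof $\Lambda$ does not depend on $\iota$. The function $h'=c_2h_2+\iota h_3$ depends on $\alpha$ only through $(b,g)$. Its gradient in $(b,g)$ has norm at most $\delta$, where $\delta$ is as small a constant as we wish, by the choice of $c_2$ and $\iota$.

\emph{Step 1: $\alpha$ is bounded.} If $\|\alpha\|\ge R$, the first term of $h_1$ has gradient of norm at least $C_3/\sqrt2$. The other terms have $\alpha$-gradient at most $C$. So $\|\alpha\|<R$, and we identify $\alpha$ with $\tilde\alpha$. With the probability weights $\pi_t=e^{-\ell(E_t-\theta)}$,
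\begin{equation}\label{eq:grad}
\nabla_\alpha h=\upsilon\alpha-\frac{\alpha_-}{\sqrt{1+\|\alpha_-\|^2}}-\nabla\theta+\nabla_\alpha h',\qquad
\nabla\theta=\sum_t\frac{\pi_t}{\varrho_t}\mathsf F_t^2\alpha_+,
\end{equation}
where $0\le\upsilon\le\iota^2/(46H)$ and $\|\nabla_\alpha h'\|\le C\delta$. On the negative coordinates, $\nabla\theta$ vanishes and the first two terms have the same sign. Hence $\|\alpha_-\|\le1$.

\emph{Step 2: we show that}
\begin{equation}\label{eq:push}
(\nabla\theta)_v\ge(\alpha_v)_+/288\qquad\text{whenever } r(v)\ge\theta+4 .
\end{equation}
The indices with $E_t\le\theta+2$ carry $\pi$-mass at least $1/2$. Split them into classes according to $2^{j-1}\le\varrho_t<2^j$, $j\ge1$. Some class $j$ has mass at least $1/(4j^2)$. Let $t$ be its largest element and put $u=\mathsf F_{t+1}\alpha_+$. Then $t\le\theta+2$ and $2^j\le46H$. Since $\mathsf F_{t'}^2\ge\mathsf F_{t+1}$ for $t'\le t$,
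\[
\nabla\theta\ge\frac{u}{4j^22^j}\quad\text{entrywise.}
\]
This proves \eqref{eq:push} if $j\le3$.

Suppose that $j\ge4$. Then $t<20H$, because $\varrho_{20H}=1$. From $E_{t+1}\ge\theta\ge E_t-2$ we get $\varrho_{t+1}\ge\varrho_t-3$. So $2^{j-2}\le\|u\|\le2^j$, and also $\langle\alpha,u\rangle\le\varrho_t^2\le4^j$. Move $\alpha$ with velocity $u$. Then
\[
\dot\theta\ge\frac{2^j}{64j^2}\ge\frac1{64}.
\]
For every $t'$ we have $\|\mathsf B_{t'}u\|\le\|\mathsf B_{t'}\alpha\|$ and $\|\mathsf G_{t'}u\|\le\|\mathsf G_{t'}\alpha\|+1$. The bound on the derivative of $\sat$ gives $\|\dot b\|+\|\dot g\|\le C(1+\dot\theta)$. By \eqref{eq:grad},
\[
\dot\theta\le C\delta(1+\dot\theta)+2\iota^22^j\le(65C\delta+128j^2\iota^2)\,\dot\theta .
\]
Since $j\le\Lambda$, this is impossible for small $\delta$ and $\iota$.

\emph{Step 3: nodes of high rank.} Let $\mathcal H=\{v:r(v)\ge\theta+7\}$. For $|t-\theta|<1$, the map $\mathsf B_t$ ignores the coordinates in $\mathcal H$, and $\mathsf G_t$ reads only those coordinates. So, on $\mathcal H$,
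\[
\nabla_\alpha h'=\delta'\nabla\theta+\iota\,\Xi,\qquad |\delta'|\le C\delta\le\tfrac12,\qquad \|\Xi\|\le\Lambda,
\]
where $\Xi$ is the gradient of $h_3$ through $g$ with $\theta$ held fixed. By \eqref{eq:grad} and \eqref{eq:push}, on $\mathcal H$ we have $\nabla_\alpha h=\iota\Xi-\Upsilon$ with $\Upsilon\ge|\alpha|/1000$ entrywise. It follows that $\|\alpha_{\mathcal H}\|\le\iota\Lambda$ and $\|g\|\le\iota\Lambda$, and that
\begin{equation}\label{eq:Xi}
\langle\Xi,o\rangle\ge-\iota\|o\|\quad\text{for every $o\ge0$ supported on $\mathcal H$.}
\end{equation}

\emph{Step 4: $b$ has positive mass.} By \eqref{eq:grad} and \eqref{eq:push}, the restriction of $\alpha_+$ to $\{r\ge\theta+4\}$ has norm at most $C(\delta+\iota^2)\le1$. We claim that its restriction to $\{|r-\theta|<4\}$ has norm at least $1$. If $\theta<2$, this set contains the root. Otherwise $t=\lfloor\theta\rfloor-2$ satisfies $E_t\ge\theta$, so $\|\mathsf F_t\alpha_+\|^2\ge8$, and the claim follows.

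Thus $\|(\mathsf B_t\alpha)_+\|\ge1\ge\|(\mathsf B_t\alpha)_-\|$ whenever $|t-\theta|<1$. One of the weights $\chi(\theta-t)$ is at least $1/2$, so $\|b_+\|^2\ge1/8$. Also $|b_v|\le|\alpha_v|$, and $b$ is supported on nodes with $r(v)>\theta-7\ge-8$.

Suppose now that the conclusion of the lemma fails. Then the set $V_+$ of inner nodes with $b_v>0$ satisfies $\sum_{V_+}b_v^2\ge1/10$.

\emph{Step 5: most blocks encode good labels.} We have $\|\nabla_{x,y}h_2\|\le(c_1+\iota\Lambda)/c_2\le1/\Gamma$. Since $\|\mathsf U\|_{\mathrm{op}}\le\sqrt2$, the inner product in $h_2$ has $x$-gradient at most $C$ and $y$-gradient at most $C\Gamma$. In this step $C$ does not depend on $\Gamma$. Where $\lambda_{\Gamma^2}$ is not the identity, the first term of $h_2$ has gradient at least $\Gamma^2$. So we are in the range where it is the identity, and $\|y-b\|\le C/\Gamma$ and $\|x\|\le C$. The two saturations are therefore inactive, and
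\[
\|x_+-(1+\Gamma^2)x_--\mathsf Ub\|\le C/\Gamma .
\]
Taking positive and negative parts gives $\|x-(\mathsf Ub)_+\|\le C/\Gamma$. Hence
\[
\sum_{V_+}b_v^2\,\big\|x_v/b_v-((\mu_v)_+,(\mu_v)_-)\big\|^2\le C/\Gamma^2 .
\]
Next, $\|\nabla_Yh_3\|\le\iota$, so the truncations in $h_3$ are inactive. By \eqref{eq:phi}, homogeneity and $\|g\|\le\iota\Lambda$,
\[
\sum_{V_+}b_v^2\,\big\|\nabla Q(Y_v/b_v)-\nabla_YA(x_v/b_v,Y_v/b_v)\big\|^2\le\iota^2\Lambda .
\]
By Markov's inequality, for large $\Gamma$ and small $\iota$, Lemma~\ref{l:commit} applies to $(x_v,Y_v)/b_v$ for all $v$ in a set $V'\subset V_+$ with $\sum_{V'}b_v^2\ge1/20$.

\emph{Step 6: a descent direction.} Define
\[
o_{(v,\bc,a)}=\|O_\bc Y_v\|\,w_{v,\bc}(a)\qquad\text{for } v\in V',\ \langle\bc,\mu_v\rangle\ge\tfrac12,
\]
and $o=0$ elsewhere. Lemma~\ref{l:commit} gives $\|o\|^2\ge1/80$. The support of $o$ has rank at least $\theta+12$. So for $|t-\theta|<1$, the vector $\mathsf G_to$ has entries $\|O_\bc Y_v\|$ on the selected pairs and zero elsewhere. For these $t$ we also have $\|\mathsf G_t\alpha\|<1$, so the saturations in $g$ are inactive. By \eqref{eq:phi},
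\[
\langle\Xi,o\rangle\le-\|o\|^2+C\|g\|\|o\|\le-\big(\tfrac19-\iota\Lambda\big)\|o\| .
\]
For small $\iota$ this contradicts \eqref{eq:Xi}.
\end{proof}

\subsection{The Local Losses}

Let $\mu_v^{(i)}$ equal $\sqrt k\,\mathsf n(\vartheta_{v,i})$ in block $i$ and zero in the other blocks. Let $h^{(i)}$ be $h$ with $\mu^{(i)}$ in place of $\mu$ in the definition of $\mathsf U$; the ranks are unchanged. Since $h$ is affine in $\mathsf U$,
\[
\frac1k\sum_{i=1}^kh^{(i)}=h .
\]

An example $z$ of type $i$ defines a loss $h(\cdot;z)$ as follows.
\begin{itemize}
\item Estimate each $s_j(v,\bc)$ and $\|\vartheta_{v,j}\|^2$ by $N/N_1$ times the corresponding sum over the probes. Clip the first estimate to $[-1,1]$.
\item The arrays $r$ and $w$ are functions of these quantities. Let $\hat r,\hat w$ be the same functions of the estimates.
\item Let $\hat\mu_v$ be $\mu_v^{(i)}$ with $\hat\vartheta_v$ in place of $\vartheta_{v,i}$ if $z$ is alive at $v$. Otherwise let $\hat\mu_v=0$.
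\end{itemize}
Then $h(\cdot;z)$ is $h$ built from $\hat r,\hat w,\hat\mu$. It depends on $z$ alone. Write $\xi=(\alpha,y,x,Y)$.

\begin{lemma}[Small local noise]\label{l:noise}
For all values of the hidden parameters, all $\xi$, and $z$ of type $i$,
\[
\E\|\nabla h(\xi;z)-\nabla h^{(i)}(\xi)\|^2\le M^{C-\nu}.
\]
\end{lemma}
\begin{proof}
The entries of $\vartheta_{v,j}$ are at most $N^{-1/2}$ in absolute value, so each probe estimate has mean squared error at most $1/N_1$. The quantity $\langle\bc,\mu_v\rangle$ is $C$-Lipschitz in each $s_j$ and each $\|\vartheta_{v,j}\|^2$. Hence, for each fixed $v$ and $\bc$, the mean squared errors of $\hat r(v)$ and $\hat w_{v,\bc}$ are at most $CH^2k^2/(\tau^2N_1)\le M^{C-\nu}$.

If $r(v)>-9$, then \eqref{eq:edge} and Chebyshev's inequality show that $z$ is alive at $v$ except with probability $4H/(N\Delta^2)$. Also $\E\|\hat\vartheta_v-\vartheta_{v,i}\|^2\le1/N_0$, and $\mathsf n$ is $C$-Lipschitz. If $r(v)\le-9$, then $[r(v)+9]=0$. In both cases
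\begin{equation}\label{eq:U}
\E\big\|[\hat r(v)+9]\hat\mu_v-[r(v)+9]\mu_v^{(i)}\big\|^2\le M^{C-\nu}.
\end{equation}

Let $\mathsf D$ stack the $\mathcal O(H)$ maps $\mathsf F_t,\mathsf B_t,\mathsf G_t,\mathsf U$ that occur in $h^{(i)}$, and let $\hat{\mathsf D}$ stack their versions for $z$. Each of these maps is block diagonal, with blocks estimated above, or is the product of two such contractions. So for deterministic $u,u'$,
\[
\E\|(\hat{\mathsf D}-\mathsf D)u\|^2\le M^{C-\nu}\|u\|^2,\qquad
\E\|(\hat{\mathsf D}-\mathsf D)^\top u'\|^2\le M^{C-\nu}\|u'\|^2 .
\]
Put $u=(\tilde\alpha,\sat_3(y))$. We can write $h^{(i)}(\xi)=\Psi(\xi,\mathsf Du)$ and $h(\xi;z)=\Psi(\xi,\hat{\mathsf D}u)$ with the same function $\Psi$. It is $M^C$-regular when its second argument ranges over a ball containing all possible values of $\mathsf Du$ and $\hat{\mathsf D}u$. Let $u'=\partial_2\Psi(\xi,\mathsf Du)$. The chain rule gives
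\[
\|\nabla h(\xi;z)-\nabla h^{(i)}(\xi)\|\le M^C\big(\|(\hat{\mathsf D}-\mathsf D)u\|+\|(\hat{\mathsf D}-\mathsf D)^\top u'\|\big).
\]
Both $u$ and $u'$ are deterministic and have norm at most $M^C$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:low}}

\emph{The unscaled problem.} Put
\[
f_0(\alpha,y,x,Y;z)=h(\alpha/\iota^2,y,x,Y/\iota^2;z).
\]
Let $F_0$ be its expectation, averaged over the $k$ types. We record four facts.

(a) \emph{Each $f_0(\cdot;z)$ is $(C\sqrt k+\Lambda)$-regular.} The inner product in $h_2$ is $C\sqrt k$-regular and involves only $x$ and $y$, which were not rescaled. The other terms are $\Lambda$-regular.

(b) \emph{$F_0(0)-\inf F_0\le CH$.} By \eqref{eq:U}, the expectation of the sampled map $\mathsf U$, averaged over types, has operator norm at most $3$. So the averaged inner product in $h_2$ is bounded by $C$. The remaining terms sum to at most $C$ at the origin and to at least $-20H-C$ everywhere.

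(c) \emph{For each type, $\nabla f_0(\xi;z)$ has variance at most $\varsigma^2$. Moreover, $\nabla F_0$ is everywhere within $c_1/2$ of the gradient of the rescaled $h$.} Both statements follow from Lemma~\ref{l:noise} for large $\nu$.

(d) \emph{A learner with at most $kH/18$ examples finds a point with $\|\nabla F_0\|\le c_1/2$ with probability at most $1/2$, on average over the hidden parameters.} By (c), such a point satisfies the hypotheses of Lemma~\ref{l:stat} in the original variables. Given the learner's output, if $\|\alpha\|<R$, choose each leaf $v$ with probability $\alpha_v^2/R^2$. With the remaining probability choose a fixed leaf. When the learner succeeds, the chosen leaf is valid with probability at least $1/(100R^2)$. By Lemma~\ref{l:search}, the learner succeeds with probability at most $100R^2M^{-\nu}\le1/2$.

\emph{Scaling.} Translate so that $\x^0=0$. For a small universal $c_3$, put
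\[
\gamma=\frac{4\epsilon}{c_1},\qquad k=\lfloor c_3\kappa^2\rfloor,\qquad H=\Big\lfloor\frac{c_3LD}{\epsilon^2\kappa}\Big\rfloor,\qquad \varsigma=\min\Big\{1,\frac\sigma{2\gamma}\Big\}.
\]
The hypotheses give $\kappa^2\le mS\le c\kappa LD/\epsilon^2$. If $c$ is small enough and the constant in \eqref{eq:cond} is large enough, then $H\ge1$, $1\le k\le m$ and $mS\le kH/18$. Since $\kappa\le LD/\epsilon^2$, the number $\log M$ is at most a constant times the logarithm in \eqref{eq:cond}. That condition therefore gives $\Lambda\le\sqrt k$ in (a). So $f_0(\cdot;z)$ is $C_4\sqrt k$-regular, with $C_4$ universal and independent of $c_3$.

Assign $\lfloor m/k\rfloor$ clients to each type. This uses $m'\ge m/2$ clients. Give the others a dummy example with zero loss. For the typed examples define
\[
f(\x;z)=\frac m{m'}\,\gamma\lambda\,f_0(\x/\lambda;z),\qquad \lambda=\frac{2C_4\gamma\sqrt k}L .
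\]
Then $F(\x)=\gamma\lambda F_0(\x/\lambda)$.

Every loss is $L$-smooth, and its Lipschitz constant is at most $2C_4\gamma\sqrt k\le G$ for small $c_3$. This gives Assumptions \ref{a1} and \ref{a3}. By (c), the local variance is at most $(2\gamma\varsigma)^2\le\sigma^2$, which gives Assumption~\ref{a2}. By (b), the initial gap is at most $C\gamma\lambda H\le D$ for small $c_3$.

Finally, $\|\nabla F(\hat\x)\|\le2\epsilon$ is equivalent to $\|\nabla F_0(\hat\x/\lambda)\|\le c_1/2$. By (d), for some value of the hidden parameters this has probability at most $1/2$. \qed

\end{document}
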